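# A Short Proof of the Oracle Inequality for Diffusion Coefficient Estimation in SDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Huang's oracle inequality for the adaptive projection estimator of a diffusion coefficient on a possibly noncompact domain. A Gaussian average of an exponential supermartingale bounds the noise on all models at once, directly in terms of the empirical penalty. The proof needs neither Talagrand's inequality nor a truncation of the noise, and it compares the empirical and true Gram matrices at one model only. The leading constants are explicit, and the same argument shows that the cutoff on the model collection can be removed.

## 1. Introduction

Let $(X_t)_{t\ge0}$ be a stationary solution of the stochastic differential equation (SDE)

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1}$$

where $W$ is a standard Brownian motion independent of $X_0$. One trajectory is observed with a small time step $\Delta$. The function to be estimated is $\sigma_A^2=\sigma^2\mathbf 1_A$, for a domain $A\subset\mathbb R$ that may be unbounded.

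For compact $A$, adaptive projection estimators were studied by Hoffmann [12] and by Comte, Genon-Catalot and Rozenholc [7]. The latter combine martingale inequalities with chaining and assume that $\sigma$ is bounded. For noncompact $A$, Comte and Genon-Catalot [6] estimate the drift using a penalty and a model collection that depend on the inverse empirical Gram matrix. Huang [13, Theorem 3.1] gives the corresponding oracle inequality for $\sigma^2$. More recently, Ella-Mintsa [10] treats constrained Hermite and Laguerre estimators under different assumptions. The adaptive results of [6, 10, 13] all rely on Talagrand's inequality.

The proof in [13], the only one known to us, first bounds the noise in the norm of the invariant law. To do so it splits the regression error into nine terms, truncates both $\sigma^2$ and the Brownian increments, and applies Talagrand's inequality to coupled independent blocks. It then returns to empirical quantities by comparing two norms, two penalties and three model collections, using lemmas adapted from [6].

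The present paper proves the same theorem while staying in the empirical norm. There are three simplifications.

- The regression error is split into two terms, a martingale difference and its compensator.
- The martingale part is bounded by the *empirical* penalty through one Gaussian change of variables (Lemma 4.2). This step uses no mixing, truncation or chaining.
- No comparison across the model collection is then required. Mixing serves only to bound one Gram matrix from below and one scalar average from above (Lemma 4.3).

The ingredients have earlier sources. The supermartingale is due to Delyon [9]. Averaging it over a Gaussian law is the method of mixtures (de la Peña, Lai and Shao [8], Abbasi-Yadkori, Pál and Szepesvári [1]). Shifting the Gaussian law is the PAC-Bayesian device used by Catoni and Giulini [4] and, for martingales, by Ziemann [17] and Chugg and Ramdas [5]. Lemma 4.3 combines the comparison with independent variables used by Yu [16] and the matrix argument of Ahlswede and Winter [2]. The contrast comparison and the weighted sum over models are standard [3]. What we add is a choice of Gaussian scale, indexed by the size of the empirical penalty, that yields this penalty without a logarithmic loss although the conditional variance is unbounded.

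**Organization of the paper.** Section 2 recalls the framework of [13]. Section 3 defines the estimator and states the theorem. Section 4 gives the proofs.

**Notations.** The norms of $L^2(A,dx)$ and $L^2(\mathbb R,\pi(x)dx)$ are $\|\cdot\|$ and $\|\cdot\|_\pi$, where $\pi$ is the invariant density. For $y,z\in\mathbb R^n$, put $\langle y,z\rangle_n=n^{-1}\sum_{k=1}^n y_kz_k$ and $\|y\|_n^2=\langle y,y\rangle_n$. In these expressions a function $t$ stands for the vector $(t(X_{k\Delta}))_{1\le k\le n}$. For symmetric matrices, $M\succeq M'$ means that $M-M'$ is positive semidefinite. We set $\|M^{-1}\|_{\rm op}=\infty$ when $M$ is singular.

## 2. Framework and assumptions

The assumptions are numbered as in [13]. Assumption 7 of that paper concerns estimation on a fixed model and is not needed here.

### 2.1. Model assumptions

**Assumption 1.** The drift $b$ is $C^1$, with at most linear growth, and $b'$ has polynomial growth. For some $c>0$ and $d\ge0$, $\operatorname{sgn}(x)b(x)\le-c|x|^d$ when $|x|$ is large.

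**Assumption 2.** The function $\sigma$ is $C^2$ and globally $\frac12$-Hölder, $\sigma'$ and $\sigma''$ have polynomial growth, and $\inf|\sigma|>0$.

**Assumption 3.** The variable $X_0$ has the invariant density $\pi$.

**Assumption 4.** $\|\pi\|_\infty<\infty$.

As in [13], the framework includes constants $\nu,K,\theta>0$ such that

$$\mathbb E\,e^{\nu|X_0|}<\infty,\qquad \beta_X(t)\le Ke^{-\theta t}. \tag{2}$$

Here $\beta_X(t)$ is the supremum over $a\ge0$ of the total variation distance between the joint law of $(X_u)_{u\le a}$ and $(X_u)_{u\ge a+t}$ and the product of their laws. From the first part of (2) we use only that $X_0$ has moments of all orders.

*Remark.* In [13], property (2) is quoted from Pardoux and Veretennikov [14], and $\theta$ enters the definition of the estimator. It must be counted among the hypotheses of the theorem. Indeed, $b(x)=-x(1+x^2)^{-1/2}$ and $\sigma(x)=(1+x^2)^{1/4}$ are allowed by Assumptions 1–4, but they give $\pi(x)\propto(1+x^2)^{-3/2}$. Then (2) fails and $\mathbb E\sigma^4(X_0)=\infty$, so the estimator is not defined.

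### 2.2. Approximation spaces

For $m\ge1$, the space $S_m$ is spanned by functions $\varphi_0,\dots,\varphi_{m-1}$ that are orthonormal in $L^2(A,dx)$ and vanish outside $A$.

**Assumption 5.** For all $m$, $\ \sup_x\sum_{i<m}\varphi_i(x)^2\le c_\varphi^2m$.

### 2.3. Asymptotic framework

The observations are $X_{k\Delta}$ for $k\le n+1$, with $\Delta=\Delta_n$. Write $T=n\Delta$.

**Assumption 6.** As $n\to\infty$, $\ \Delta\to0$, $\ n^{3/5}\Delta\to\infty$ and $n\Delta^2\to0$.

In particular, $n^{2/5}\le T\le n$ for large $n$.

## 3. Estimation of the diffusion coefficient

### 3.1. Projection estimator on a fixed space $S_m$

Define the Gram matrices $\widehat\Psi_m=(\langle\varphi_i,\varphi_l\rangle_n)_{i,l<m}$ and $\Psi_m=\mathbb E\widehat\Psi_m$, and put

$$\widehat D_m=c_\varphi^2m\|\widehat\Psi_m^{-1}\|_{\rm op},\qquad D_m=c_\varphi^2m\|\Psi_m^{-1}\|_{\rm op}.$$

Both matrices have trace at most $c_\varphi^2m$, hence smallest eigenvalue at most $c_\varphi^2$. Therefore

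$$m\le\widehat D_m,\qquad m\le D_m. \tag{3}$$

Suppose that $\widehat\Psi_m$ is invertible. Assumption 5, the Cauchy–Schwarz inequality and the definition of $\widehat D_m$ give

$$\sup_x t(x)^2\le c_\varphi^2m\|t\|^2\le\widehat D_m\|t\|_n^2,\qquad t\in S_m. \tag{4}$$

For $y\in\mathbb R^n$, let $\Pi_my\in S_m$ be its orthogonal projection for $\langle\cdot,\cdot\rangle_n$. The least squares estimator on $S_m$ is

$$\widehat\sigma_m^2=\Pi_mU,\qquad\text{where}\quad U_k=\frac{(X_{(k+1)\Delta}-X_{k\Delta})^2}{\Delta}.$$

### 3.2. Model selection

**Assumption 8.** The spaces $S_m$ are nested.

Let $C_0\ge84$ and $\mathfrak d=\theta/\big(8C_0(\|\pi\|_\infty\vee\frac43)\big)$. The model collections of [13] are

$$\mathcal M_{n\Delta}=\Big\{m:\ c_\varphi^2m\big(\|\Psi_m^{-1}\|_{\rm op}^2\vee1\big)\le\frac{\mathfrak d\,T}{4\log^2T}\Big\},$$

$$\widehat{\mathcal M}_{n\Delta}=\Big\{m:\ c_\varphi^2m\big(\|\widehat\Psi_m^{-1}\|_{\rm op}^2\vee1\big)\le\frac{\mathfrak d\,T}{\log^2T}\Big\}.$$

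With $s^4=\mathbb E\sigma^4(X_0)$, set $\operatorname{pen}(m)=\kappa s^4D_m/n$ and $\widehat{\operatorname{pen}}(m)=\kappa s^4\widehat D_m/n$, and select

$$\widehat m\in\arg\min_{m\in\widehat{\mathcal M}_{n\Delta}}\big\{-\|\widehat\sigma_m^2\|_n^2+\widehat{\operatorname{pen}}(m)\big\}. \tag{5}$$

The estimator is taken to be zero if the collection is empty. Display (16) of [13] prints $s^2$ in the penalty. We use $s^4$, as do the statement and the proof of the theorem there.

**Theorem 3.1** (Huang [13], with explicit constants). *In the framework of Section 2 and under Assumption 8, for every $\kappa\ge32$,*

$$\mathbb E\|\widehat\sigma^2_{\widehat m}-\sigma_A^2\|_n^2\le\inf_{m\in\mathcal M_{n\Delta}}\Big(3\inf_{t\in S_m}\|t-\sigma_A^2\|_\pi^2+8\operatorname{pen}(m)\Big)+C'\Delta^2+\frac{C''}n .$$

*The constants $C'$ and $C''$ depend only on $b,\sigma,K,\theta$ and the sequence $(\Delta_n)$.*

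This is Theorem 3.1 of [13] with $\kappa_0=32$ and $C=8$. The proof also gives the following variant, in which the estimator no longer depends on $\theta$ or $\|\pi\|_\infty$.

**Corollary 3.2.** *Let the minimum in (5) run over all $m$ for which $\widehat\Psi_m$ is invertible. Then the same bound holds, without Assumption 4, with the infimum taken over all $m$ such that*

$$D_m\le\frac{\theta T}{640\log^2T}. \tag{6}$$

## 4. Proofs

We write $x\lesssim y$ when $x\le Cy$, with $C$ depending only on $b,\sigma,K,\theta,(\Delta_n)$ and the order of the moment considered. Besides Itô calculus, we use three classical inequalities.

- **Burkholder–Davis–Gundy**, combined with Minkowski's inequality. For $p\ge2$ and a continuous adapted process $H$, $\ \|\int_0^tH_u\,dW_u\|_{L^p}\le C_p\sqrt t\,\sup_{u\le t}\|H_u\|_{L^p}$.
- **Marcinkiewicz–Zygmund.** For $p\ge2$ and i.i.d. centered $\eta_k$, $\ \mathbb E|N^{-1}\sum_{k=1}^N\eta_k|^p\le C_pN^{-p/2}\,\mathbb E|\eta_1|^p$.
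- **Golden–Thompson** [11, 15]. For real symmetric matrices, $\operatorname{Tr}e^{M+M'}\le\operatorname{Tr}(e^Me^{M'})$.

### 4.1. Proof of Theorem 3.1 and Corollary 3.2

Let $\mathbb E_k$ denote conditional expectation given $X_0$ and $(W_u)_{u\le k\Delta}$. Write

$$U_k=\sigma^2(X_{k\Delta})+\xi_k+r_k,\qquad \xi_k=U_k-\mathbb E_kU_k,\qquad r_k=\mathbb E_kU_k-\sigma^2(X_{k\Delta}),$$

and set

$$w_k=\tfrac13\xi_k^2+\tfrac23\mathbb E_k\xi_k^2,\qquad \bar w=\frac1n\sum_{k=1}^nw_k .$$

By the Markov property, $(\xi_k,r_k,w_k)$ is a function of $(X_{k\Delta},X_{(k+1)\Delta})$, and this function does not depend on $k$. The next three lemmas are proved in Sections 4.2–4.4.

**Lemma 4.1.** *For every $p\ge2$, $\|U_0\|_{L^p}+\|w_0\|_{L^p}\lesssim1$. Moreover, $\mathbb Er_0^2\lesssim\Delta^2$, and $\mathbb Ew_0\to2s^4$ as $n\to\infty$.*

**Lemma 4.2.** *There is a random variable $Y\ge0$ with $\mathbb EY\lesssim1$ such that, almost surely, for all $m$ with $\widehat\Psi_m$ invertible,*

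$$n\|\Pi_m\xi\|_n^2\le(\bar w+s^4)(\widehat D_m+1)+Y .$$

**Lemma 4.3.** *If $m$ satisfies (6), the event $\Omega_m=\{\widehat\Psi_m\succeq\frac12\Psi_m,\ \bar w\le3s^4\}$ satisfies $\mathbb P(\Omega_m^c)\lesssim n^{-2}$.*

Put $f=\sigma_A^2$ and $\widehat f=\widehat\sigma^2_{\widehat m}$. Fix $m\in\mathcal M_{n\Delta}$ and $t\in S_m$. Since $x\le x^2\vee1$ and $\mathfrak d\le\theta/896$, condition (6) holds.

**Step 1. Bound on $\Omega_m^c$.** The estimator is either zero or a projection of $U$, so $\|\widehat f-f\|_n\le\|U\|_n+\|\sigma^2\|_n$. The right side has a bounded fourth moment by Lemma 4.1 and (2). The Cauchy–Schwarz inequality and Lemma 4.3 give

$$\mathbb E\big[\|\widehat f-f\|_n^2\mathbf 1_{\Omega_m^c}\big]\lesssim\frac1n .$$

**Step 2. Bound on $\Omega_m$.** On this event $\|\widehat\Psi_m^{-1}\|_{\rm op}\le2\|\Psi_m^{-1}\|_{\rm op}$. Hence $m\in\widehat{\mathcal M}_{n\Delta}$ and $\widehat{\operatorname{pen}}(m)\le2\operatorname{pen}(m)$. By Pythagoras' theorem, (5) implies

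$$\|U-\widehat f\|_n^2+\widehat{\operatorname{pen}}(\widehat m)\le\|U-t\|_n^2+\widehat{\operatorname{pen}}(m).$$

Expand the squares, recalling that $\widehat f$ and $t$ vanish outside $A$:

$$\|\widehat f-f\|_n^2\le\|t-f\|_n^2+2\langle\xi+r,\widehat f-t\rangle_n+\widehat{\operatorname{pen}}(m)-\widehat{\operatorname{pen}}(\widehat m).$$

Let $m'=m\vee\widehat m$, which belongs to $\widehat{\mathcal M}_{n\Delta}$. Since $\widehat f-t\in S_{m'}$,

$$\begin{aligned}2\langle\xi+r,\widehat f-t\rangle_n&\le2\big(\|\Pi_{m'}\xi\|_n+\|r\|_n\big)\big(\|\widehat f-f\|_n+\|t-f\|_n\big)\\&\le8\|\Pi_{m'}\xi\|_n^2+8\|r\|_n^2+\tfrac12\|\widehat f-f\|_n^2+\tfrac12\|t-f\|_n^2 .\end{aligned}$$

By Lemma 4.2, together with $\bar w\le3s^4$ and $\kappa\ge32$,

$$8\|\Pi_{m'}\xi\|_n^2\le\widehat{\operatorname{pen}}(m')+\frac{32s^4+8Y}n\le\widehat{\operatorname{pen}}(m)+\widehat{\operatorname{pen}}(\widehat m)+\frac{32s^4+8Y}n .$$

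The term $\widehat{\operatorname{pen}}(\widehat m)$ cancels, and on $\Omega_m$ we are left with

$$\|\widehat f-f\|_n^2\le3\|t-f\|_n^2+8\operatorname{pen}(m)+16\|r\|_n^2+\frac{64s^4+16Y}n .$$

Take expectations, using $\mathbb E\|t-f\|_n^2=\|t-f\|_\pi^2$, $\mathbb E\|r\|_n^2\lesssim\Delta^2$ and $\mathbb EY\lesssim1$. Adding Step 1 and taking the infimum over $t$ and $m$ proves the theorem.

We used only three facts about the collections: $m$ satisfies (6), $m$ competes in (5) on $\Omega_m$, and every competitor has an invertible empirical Gram matrix. All three hold in the setting of Corollary 3.2, and Assumption 4 served only to define $\mathfrak d$. This proves the corollary as well. ∎

### 4.2. Proof of Lemma 4.1

By stationarity and (2), any function of $X_u$ with polynomial growth has finite moments that do not depend on $u$. The Burkholder–Davis–Gundy inequality therefore gives $\|X_u-X_0\|_{L^p}\lesssim\sqrt\Delta$ for $u\le\Delta$. This bounds all moments of $U_0$, and hence those of $\xi_0$ and $w_0$.

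By the mean value theorem and Hölder's inequality, $b(X_u)-b(X_0)$ and $\sigma(X_u)-\sigma(X_0)$ are also $O(\sqrt\Delta)$ in every $L^p$. Thus $B=\int_0^\Delta b(X_u)\,du$ and $M=\int_0^\Delta\sigma(X_u)\,dW_u$ satisfy, in $L^4$,

$$B=O(\Delta),\quad B-\Delta b(X_0)=O(\Delta^{3/2}),\quad M=O(\Delta^{1/2}),\quad M-\sigma(X_0)W_\Delta=O(\Delta). \tag{7}$$

We have $\Delta U_0=(B+M)^2$, $\ \mathbb E_0[b(X_0)M]=0$ and $\mathbb E_0M^2=\int_0^\Delta\mathbb E_0\sigma^2(X_u)\,du$. Itô's formula for $\sigma^2$ then gives

$$\Delta r_0=\mathbb E_0\Big[B^2+2\big(B-\Delta b(X_0)\big)M+\int_0^\Delta(\Delta-u)\psi(X_u)\,du\Big],$$

where $\psi=b(\sigma^2)'+\frac12\sigma^2(\sigma^2)''$ has polynomial growth. Each of the three terms is $O(\Delta^2)$ in $L^2$, so $\mathbb Er_0^2\lesssim\Delta^2$.

Finally, (7) shows that $U_0-\sigma^2(X_0)W_\Delta^2/\Delta\to0$ in $L^2$. Hence $\xi_0-\sigma^2(X_0)(W_\Delta^2/\Delta-1)\to0$ in $L^2$, and $\mathbb Ew_0=\mathbb E\xi_0^2\to2s^4$. ∎

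### 4.3. Proof of Lemma 4.2

**Step 1. An exponential bound.** For every real $y$,

$$e^{y-y^2/6}\le1+y+y^2/3$$

(Delyon [9]). Indeed, the function $\log(1+y+y^2/3)-y+y^2/6$ vanishes at $0$, and its derivative $y^3/(9+9y+3y^2)$ has the sign of $y$.

Take a deterministic $t\in S_m$ and put $y=t_k\xi_k$, where $t_k=t(X_{k\Delta})$. As $\mathbb E_k\xi_k=0$,

$$\mathbb E_k\,e^{t_k\xi_k-t_k^2w_k/2}\le\big(1+\tfrac13t_k^2\,\mathbb E_k\xi_k^2\big)\,e^{-t_k^2\mathbb E_k\xi_k^2/3}\le1 .$$

Successive conditioning gives

$$\mathbb E\,e^{F(t)}\le1,\qquad\text{where}\quad F(t)=n\langle\xi,t\rangle_n-\frac n2\langle w,t^2\rangle_n . \tag{8}$$

**Step 2. Gaussian averaging.** For integers $1\le m\le j$, let

$$g=\tau\sum_{i<m}z_i\varphi_i,\qquad \tau^2=\frac{j^{1/4}}{n\,c_\varphi^2m},$$

where the $z_i$ are independent standard Gaussian variables, independent of the data. Write $\mathbb E_g$ for integration over the $z_i$ alone, and define

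$$Z_{m,j}=\mathbb E_g\,e^{F(g)},\qquad Z=1+\sum_{j\ge1}j^{-3}\sum_{m\le j}Z_{m,j}.$$

By (8) and Fubini's theorem, $\mathbb EZ\le1+\sum_jj^{-2}\le3$.

Now fix the data. For any $t\in S_m$, translate the Gaussian integral by $t$ and apply Jensen's inequality. With $\langle\cdot,\cdot\rangle$ the inner product of $L^2(A,dx)$,

$$\log Z_{m,j}=\log\mathbb E_g\exp\Big(F(t+g)-\frac{\langle t,g\rangle}{\tau^2}-\frac{\|t\|^2}{2\tau^2}\Big)\ge\mathbb E_gF(t+g)-\frac{\|t\|^2}{2\tau^2}.$$

The variable $g(x)$ is centered, with variance at most $j^{1/4}/n$ by Assumption 5. Since $w_k\ge0$, it follows that $\mathbb E_gF(t+g)\ge F(t)-\frac12j^{1/4}\bar w$. Therefore

$$2F(t)-j^{-1/4}\,n\,c_\varphi^2m\|t\|^2\le j^{1/4}\bar w+2\log(j^3Z). \tag{9}$$

This inequality holds pathwise for all $m\le j$ and all $t\in S_m$, so $j$ and $t$ may now be chosen from the data.

**Step 3. Choice of $j$ and $t$.** Suppose that $\widehat\Psi_m$ is invertible. Take $j=\lceil\widehat D_m\rceil$, which is at least $m$ by (3). Put $h=\Pi_m\xi$, $\ Q=n\|h\|_n^2$ and $v=\|w\|_n$. The projection property, (4) and the Cauchy–Schwarz inequality give

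$$n\langle\xi,h\rangle_n=Q,\qquad n\,c_\varphi^2m\|h\|^2\le jQ,\qquad n\langle w,h^2\rangle_n\le n\,v\,\|h\|_n\sup|h|\le v\,j^{1/2}Q .$$

Choose $t=h/\lambda$ with $\lambda=j^{3/4}+vj^{1/2}$. The left side of (9) is then at least $2Q/\lambda-\lambda Q/\lambda^2=Q/\lambda$. Hence

$$Q\le\big(j^{3/4}+vj^{1/2}\big)\big(j^{1/4}\bar w+2\log(j^3Z)\big).$$

The leading term is $j\bar w$. For the others, use $\bar w\le v$, $\ Z\ge1$ and $\log x\le24x^{1/24}$:

$$Q\le j\bar w+j^{7/8}G,\qquad\text{where}\quad G=48(1+v)^2Z^{1/24}.$$

Considering the cases $G\le s^4j^{1/8}$ and $G>s^4j^{1/8}$ shows that $j^{7/8}G\le s^4j+s^{-28}G^8$. As $j\le\widehat D_m+1$, the required inequality holds with $Y=s^{-28}G^8$, which does not depend on $m$.

By Jensen's inequality and Lemma 4.1, $\mathbb Ev^{24}\le\mathbb Ew_0^{24}\lesssim1$. Hölder's inequality then gives

$$\mathbb EY\lesssim\big(\mathbb E(1+v)^{24}\big)^{2/3}(\mathbb EZ)^{1/3}\lesssim1. \qquad ∎$$

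### 4.4. Proof of Lemma 4.3

It suffices to treat $n$ larger than a constant depending only on $b,\sigma,\theta$ and $(\Delta_n)$. With $\varphi=(\varphi_0,\dots,\varphi_{m-1})^\top$, put

$$H_k=\Psi_m^{-1/2}\varphi(X_{k\Delta})\varphi(X_{k\Delta})^\top\Psi_m^{-1/2}.$$

Then $\mathbb EH_k=\mathrm{Id}$ and $0\preceq H_k\preceq D_m\mathrm{Id}$. Call a set $I$ of indices *good* if

$$\frac1{|I|}\sum_{k\in I}H_k\succeq\tfrac12\mathrm{Id}\qquad\text{and}\qquad\frac1{|I|}\sum_{k\in I}w_k\le3s^4 . \tag{10}$$

The event $\Omega_m$ says that $\{1,\dots,n\}$ is good, and a disjoint union of good sets is good.

**Step 1. Reduction to independent variables.** Let $q=1+\lceil3\log n/(\theta\Delta)\rceil$, and split $\{1,\dots,n\}$ into residue classes modulo $q$. We have $n/q\sim\theta T/(3\log n)$ and $\log n\le\frac52\log T$. So for large $n$, the size $N$ of any class $I$ satisfies

$$N\ge\frac{\theta T}{8\log T}\ge n^{1/3}. \tag{11}$$

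The pair $(H_k,w_k)$ is a function of $(X_{k\Delta},X_{(k+1)\Delta})$. Within a class, these time intervals are separated by $(q-1)\Delta$. Apply the definition of $\beta_X$ to detach one pair at a time. The law of $(H_k,w_k)_{k\in I}$ is then within total variation distance

$$N\beta_X\big((q-1)\Delta\big)\le NKn^{-3}$$

of the law of $N$ independent copies. Summed over the classes, these errors total at most $Kn^{-2}$. There are at most $n$ classes, so it remains to show that each condition in (10) fails with probability $\lesssim n^{-3}$ for independent copies.

**Step 2. The scalar condition.** By Lemma 4.1, $\mathbb Ew_0\le\frac52s^4$ for large $n$. Markov's inequality and the Marcinkiewicz–Zygmund inequality with $p=18$ bound the probability of failure by a constant times $N^{-9}$, and $N^{-9}\le n^{-3}$ by (11).

**Step 3. The matrix condition.** On $[0,1]$, convexity gives $e^{-x}\le1-(1-e^{-1})x\le1-\frac58x$. Hence $\mathbb E\,e^{-H_k/D_m}\preceq e^{-5/(8D_m)}\mathrm{Id}$. Removing one summand at a time by the Golden–Thompson inequality and independence, we obtain

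$$\mathbb E\operatorname{Tr}\exp\Big(-\frac1{D_m}\sum_{k\in I}H_k\Big)\le m\,e^{-5N/(8D_m)}.$$

If the matrix condition fails, this trace exceeds $e^{-N/(2D_m)}$. By Markov's inequality, failure has probability at most $m\,e^{-N/(8D_m)}$.

By (6) and (11), $N/(8D_m)\ge10\log T\ge4\log n$. By (3) and (6), $m\le n$ for large $n$. The probability is therefore at most $n^{-3}$. ∎
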